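\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\title{What do Wide Contrastive Models Converge to?\\ Semidefinite Programs and Kernel Interpolation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A wide network trained with the squared loss converges to kernel regression with its neural tangent kernel (NTK). No such description is known for the cosine-similarity losses of contrastive learning, for which kernel principal component analysis (PCA) has been the suggested answer. We determine the limit, for networks of any depth and for a class of convex losses that contains InfoNCE. When the embedding dimension $Z$ exceeds the number of training views, gradient descent with arbitrarily small noise almost surely drives the loss of the infinitely wide network to its global infimum, which is the value of a semidefinite program. If this program has a unique solution, the representation grows like $t^{1/3}$ and, up to scale and rotation, converges at every input to a deterministic function. This function is the NTK interpolant of explicit targets. Their directions solve the semidefinite program, and their lengths solve a second, strongly convex problem. For SimCLR, the limit is kernel regression on weighted image indices. With weak decay of the weights towards initialization, we also treat embedding dimensions that do not grow with the sample size: the NTK stays constant for all time, the final loss is within $O(1/Z)$ of the infimum, and the same interpolation formula holds. Finally, we show that the limit is in general not the PCA embedding, for any choice of kernel.
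\end{abstract}

\section{Introduction}

Contrastive learning trains an encoder by comparing pairs of inputs. Two views of one image should receive similar representations, and views of different images should not. In the most widely used methods, similarity is the cosine of the angle between representations, and the comparisons are combined by the InfoNCE loss (van den Oord et al., 2018; Chen et al., 2020). Much of the theory of these methods concerns minimizers of the loss. It bounds their downstream error (Arora et al., 2019; HaoChen et al., 2021) or identifies them with spectral embeddings (Balestriero and LeCun, 2022). This leaves two questions. The loss is not convex, even as a function of the network outputs, so does training find a minimizer? And which of the many minimizers does it select?

For regression with wide networks, both questions have a complete answer: training converges globally, and its result is the NTK interpolant of the labels (Jacot et al., 2018; Du et al., 2019; Lee et al., 2019). For self-supervised learning, Simon et al.\ (2023) solved a kernel model of Barlow Twins and proposed kernel PCA as the counterpart of kernel regression. Fleissner et al.\ (2025) justified the kernel approximation for that loss in two-layer networks. Kiani et al.\ (2022) derived optimal kernel representations for unnormalized losses, including a formulation as a semidefinite program, without analysing gradient descent. Wen (2020) proved convergence of an overparameterized contrastive model to approximate stationary points. Draganov et al.\ (2024) observed that cosine losses make embedding norms grow, which slows training.

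The closest work is that of Anil, Esser and Ghoshdastidar (2024). For two-layer networks of width $M$ under cosine-similarity losses, they show that the NTK is nearly constant for $M^{1/6}$ steps. They also relate a modified loss, under an orthogonality constraint, to PCA of a random feature matrix. They leave open whether the trained model has a closed form in terms of the NTK, whether the NTK stays constant until convergence, and whether fully trained models perform PCA.

\paragraph{Motivation and Contributions.}
We address these questions for unconstrained networks of any depth, using the similarity measure of Anil et al.\ (2024). To our knowledge, these are the first global convergence theorem and the first closed form for wide networks trained with a cosine-similarity InfoNCE loss.
\begin{enumerate}
\item Section~\ref{sec:closed} treats training without regularization, when the embedding dimension $Z$ exceeds the number $n$ of training views.

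\emph{Observation 1:} The loss converges almost surely to its global infimum (Theorem~\ref{thm:global}). The only change to gradient descent is a noise term, which may decay faster than any polynomial.

\emph{Observation 2:} The rescaled representation converges to an explicit kernel interpolant, independent of the initialization (Theorem~\ref{thm:closed}). We also obtain the exact asymptotics of the loss.

\item Section~\ref{sec:decay} treats small $Z$, with weak decay towards the initial weights.

\emph{Observation 1:} The weights converge, and the NTK is constant for all time (Lemma~\ref{lem:alltime}).

\emph{Observation 2:} For InfoNCE at temperature $\tau$, as the decay vanishes, the final loss is within $(2/\tau+4/\tau^2)/(Z-1)$ of the infimum. The interpolation formula holds once $Z$ exceeds a threshold, which for SimCLR does not grow with $n$ (Theorem~\ref{thm:decay}).

\item Section~\ref{sec:pca} shows that the limit can have rank one where PCA, with any positive definite kernel, has rank at least $n/2$.
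\end{enumerate}
The main difficulty is that the unregularized loss has its infimum, and many of its saddle points, at infinity, and that different embeddings may grow at different rates. The usual convergence and saddle-avoidance theorems therefore do not apply. The proofs are in Appendix~\ref{app}.

\section{Preliminaries and Problem Setup}

\paragraph{Notation.}
We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm and $\circ$ for the entrywise product. For $Q\succ0$, let $|F|_Q^2=\tr(F^\top QF)$. A correlation matrix is a positive semidefinite matrix with unit diagonal. Positive constants $c,C$ may change from line to line. They may depend on the problem and, in almost sure statements, on the sample path. They do not depend on time or width.

\subsection{Contrastive Learning}

Fix training views $x_1,\dots,x_n$ and a set $\cE$ of compared pairs $\{i,j\}$, $i\neq j$. Every view belongs to at least one pair. Let $F\in\R^{n\times Z}$ have the representations $f_i=f(x_i)$ as rows. As in Anil et al.\ (2024), cosine similarity is stabilized by a constant $\delta>0$, which can be arbitrarily small:
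\[
G(F)_{ij}=\frac{f_i^\top f_j}{(|f_i|+\delta)(|f_j|+\delta)},\qquad \cL(F)=\ell(G(F)).
\]
Here $\ell(G)$ depends only on the entries $G_e$, $e\in\cE$.

\begin{assumption}[Convex contrastive loss]\label{as:loss}
The function $\ell$ is convex and real analytic on a neighbourhood of $[-1,1]^{\cE}$. None of its partial derivatives $\partial_e\ell$ vanishes on $[-1,1]^\cE$.
\end{assumption}

The last condition says that each compared pair is either positive or negative. Linear losses with nonzero weights qualify. So does InfoNCE, that is, any average of terms
\begin{equation}\label{eq:nce}
\log\Big(1+\sum_{k}e^{(G_{ik}-G_{ij})/\tau}\Big),
\end{equation}
where $\{i,j\}$ is a positive pair, $k$ runs over a nonempty set of negatives for $i$, and no pair is used in both roles. The \emph{SimCLR loss} is the case of $N\ge2$ images with two views each: every view is an anchor once, and all views of other images are its negatives.

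Let $A(G)$ be the symmetric matrix with entries $\partial_{ij}\ell(G)$ on $\cE$ and zero elsewhere. Thus $d\ell=\frac12\ip{A}{dG}$. Define the convex semidefinite program
\begin{equation}\label{eq:sdp}
\cL^*=\min\{\ell(G):\ G\succeq0,\ G_{11}=\dots=G_{nn}=1\},
\end{equation}
and let $G^*$ be a solution. Raising the diagonal of $G(F)$ to one does not change the loss. Hence $\cL^*$ is the infimum of $\cL$ over all encoders of all dimensions.

\subsection{Embedding Function}

The encoder is a fully connected network with a fixed number $L\geq1$ of hidden layers of width $M$:
\[
h^1=\phi(W^1x),\qquad h^l=\phi\big(M^{-1/2}W^lh^{l-1}\big),\qquad f(x;\theta)=M^{-1/2}W^{L+1}h^L\in\R^Z.
\]
The activation $\phi$ is $C^2$ with bounded first and second derivatives. The initial weights $\theta_0$ are independent standard Gaussians. Let $J_x(\theta)$ be the Jacobian of $f(x;\cdot)$. We use two known facts, valid on any finite set of inputs as $M\to\infty$.
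\begin{itemize}
\item[(N1)] The function $f(\cdot;\theta_0)$ converges in law to a process $f_0$ whose $Z$ coordinates are independent centred Gaussian processes with a covariance kernel $\Sigma$. The empirical NTK $J_x(\theta_0)J_{x'}(\theta_0)^\top$ converges in probability to $k(x,x')I_Z$, where $k$ is deterministic and $k-\Sigma$ is positive semidefinite (Jacot et al., 2018; Lee et al., 2019; Yang, 2020).
\item[(N2)] For fixed $R$, the supremum over $|\theta-\theta_0|\le R$ of the operator norm of the Hessian of each output coordinate tends to zero in probability (Liu et al., 2020).
\end{itemize}

\begin{assumption}[Nondegenerate data]\label{as:data}
The matrix $(\Sigma(x_i,x_j))_{ij}$ is positive definite.
\end{assumption}

This holds, for example, for pairwise non-parallel unit inputs and analytic non-polynomial $\phi$ (Du et al., 2019). Both assumptions are in force throughout. Put $K=(k(x_i,x_j))_{ij}\succ0$ and $\bk(x)=(k(x_i,x))_i\in\R^n$.

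\subsection{Training Dynamics at Infinite Width}

Let $F(\theta)$ be the matrix of training outputs and $J(\theta)$ its Jacobian. All layers are trained by
\begin{equation}\label{eq:gd}
\theta_{t+1}=\theta_t-\eta\Big[J(\theta_t)^\top\big(\nabla\cL(F(\theta_t))+\sigma_t\xi_t\big)+\mu(\theta_t-\theta_0)\Big].
\end{equation}
The $\xi_t\in\R^{n\times Z}$ are independent standard Gaussian matrices, and $\sigma_t\ge0$ is deterministic. Plain gradient descent is the case $\sigma_t=\mu=0$. The \emph{kernel process} starts from the matrix $F_0$ with rows $f_0(x_i)$ and follows
\begin{equation}\label{eq:kernel}
\begin{aligned}
F_{t+1}&=F_t-\eta\big[K(\nabla\cL(F_t)+\sigma_t\xi_t)+\mu(F_t-F_0)\big],\\
f_t(x)&=f_0(x)+(F_t-F_0)^\top K^{-1}\bk(x).
\end{aligned}
\end{equation}
The next lemma is a standard consequence of (N1) and (N2).

\begin{lemma}[Infinite-width limit]\label{lem:limit}
Fix finitely many inputs. The networks and the kernel process can be coupled so that, on these inputs and for each fixed $t$, we have $f(x;\theta_t)\to f_t(x)$ and $J_x(\theta_t)J_{x'}(\theta_t)^\top\to k(x,x')I_Z$ in probability as $M\to\infty$.
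\end{lemma}

To study \eqref{eq:kernel} over long times, we separate lengths from directions. Write $f_i=r_iu_i$ with $r_i=|f_i|$ and $|u_i|=1$, using a fixed unit vector when $f_i=0$. Set
\[
d_i=r_i+\delta,\qquad y_i=f_i/d_i,\qquad g_i=\sum_jA(G(F))_{ij}\,y_j,\qquad b_i=-u_i^\top g_i,\qquad P_i=I-u_iu_i^\top .
\]
Let $U$ have rows $u_i$, let $d_{\min}$ and $d_{\max}$ be the extreme values of $d_i$, and define
\[
D=\diag(d),\qquad B=A(G(F))+\diag(b),\qquad S=D^{-1}BD^{-1}.
\]

\begin{lemma}[Structure of the gradient]\label{lem:grad}
The maps $S$ and $\nabla\cL$ are bounded. The gradient is Lipschitz, with constant at most $C/d^2$ along any segment on which $d_{\min}\ge d$. Writing $\nabla_i\cL$ for its $i$th row,
\begin{gather}
\nabla\cL=SF,\qquad u_i^\top\nabla_i\cL=-\delta b_i/d_i^2=-\delta S_{ii},\qquad P_i\nabla_i\cL=P_ig_i/d_i,\label{eq:grad}\\
-\ip{F}{\nabla\cL}=\delta\sum_i b_ir_i/d_i^2\le C|\nabla\cL|^{1/2},\label{eq:euler}\\
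\cL(F)-\cL^*\le-\tfrac12\ip{B}{G^*}+\tfrac n2\,d_{\max}|\nabla\cL|.\label{eq:gap}
\end{gather}
\end{lemma}

Let $\beta$ bound both $\|S\|$ and the Lipschitz constant of $\nabla\cL$. From now on the step size is any constant with $0<\eta\le 1/(2\beta\|K\|+2)$.

\section{On the Closed Form of Wide Contrastive Models}\label{sec:closed}

We first describe the limit. For a correlation matrix $G$, let
\[
\lambda_i(G)=-\sum_jA(G)_{ij}G_{ij}.
\]
If all these numbers are positive, define $\bar r(G)$ as the minimizer over $r\in(0,\infty)^n$ of
\begin{equation}\label{eq:psi}
\Psi_G(r)=\frac12\,r^\top(K^{-1}\circ G)\,r+\sum_{i}\frac{\lambda_i(G)}{r_i}.
\end{equation}
By the Schur product theorem, $K^{-1}\circ G\succeq\|K\|^{-1}I$. So $\Psi_G$ is strongly convex and diverges at the boundary, and the minimizer exists and is unique. For a matrix $U$ with unit rows and $G=UU^\top$, define
\begin{equation}\label{eq:fhat}
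\hat f_U(x)=U^\top\diag(\bar r(G))\,K^{-1}\bk(x).
\end{equation}
This is the NTK interpolant of the targets $\bar r_i(G)u_i$. The next lemma shows that it is defined at the optimum.

\begin{lemma}[Optimality conditions]\label{lem:kkt}
Let $\lambda^*=\lambda(G^*)$ and $B^*=A(G^*)+\diag(\lambda^*)$. Then $B^*\succeq0$, $B^*G^*=0$ and every $\lambda_i^*$ is positive. If $G^*$ is unique, then $\cL(F)\to\cL^*$ implies $G(F)\to G^*$, $d_{\min}\to\infty$, $UU^\top\to G^*$ and $b\to\lambda^*$.
\end{lemma}

Put $r^*=\bar r(G^*)$ and $p^*=\sum_i\lambda^*_i/r^*_i$. Every $U$ with $UU^\top=G^*$ gives the same inner products $\hat f_U(x)^\top\hat f_U(x')$, namely
\begin{equation}\label{eq:H}
H^*(x,x')=\bk(x)^\top K^{-1}\diag(r^*)\,G^*\diag(r^*)\,K^{-1}\bk(x').
\end{equation}
In the rest of this section $\mu=0$.

\subsection{The Loss Converges to its Global Infimum}

The descent inequality alone shows that a typical gradient at time $t$ is $O(t^{-1/2})$. We need the correct order, which is $t^{-2/3}$. To get it, we bound the length of the trajectory by the radius of the ball that contains it. The argument is the talweg method for gradient curves (Kurdyka, 1998; D'Acunto and Kurdyka, 2006); Josz (2023) gives related length bounds in discrete time.

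\begin{lemma}[Bound on growth and path length]\label{lem:length}
Let $Z$ be arbitrary and $\sigma_t\le t^{-2}$ for large $t$. Almost surely, $\cL(F_t)$ converges, $\sum_t|\nabla\cL(F_t)|^2<\infty$, and for all large $T$,
\[
|F_T|\le CT^{1/3},\qquad \sum_{T\le t<4T}|\nabla\cL(F_t)|\le CT^{1/3}.
\]
\end{lemma}

\begin{theorem}[Global convergence]\label{thm:global}
Let $Z>n$ and suppose that $\exp(-t^{1/20})\le\sigma_t\le t^{-2}$ for all large $t$. Then $\cL(F_t)\to\cL^*$ almost surely.
\end{theorem}

For instance, $\sigma_t=\sigma(t+1)^{-100}$ is allowed for every $\sigma>0$. Two ideas in the proof are classical: a spare column certifies global optimality (Burer and Monteiro, 2003; Journ\'ee et al., 2010), and noise is amplified at saddle points (Ge et al., 2015). The new step uses the middle identity in \eqref{eq:grad}, which bounds the diagonal of $S$ by the gradient. With Lemma~\ref{lem:length}, it yields long time windows on which $S$ is almost constant, however unequal the norms $r_i$ are.

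\subsection{The Representation Converges to a Kernel Interpolant}

Write $\Delta=\cL(F)-\cL^*$ and $h=\delta\sum_ib_i/d_i$. Near the optimum, $h$ is the part of the excess loss that is due to the norms being finite.

\begin{lemma}[Sharp gradient inequality]\label{lem:sharp}
Suppose that $G^*$ is unique. There is $\vartheta\in[\frac12,1)$ with the following property. For each $\epsilon\in(0,1)$ there are $\Delta_\epsilon,c_\epsilon>0$ such that $\Delta\le\Delta_\epsilon$ implies $b_i>0$ for all $i$, $h\le(1+\epsilon)\Delta$, and
\[
|\nabla\cL|_K^2\ge\min\Big\{(1-\epsilon)\frac{\Delta^4}{\delta^2(p^*)^3},\ c_\epsilon\frac{\Delta^{2\vartheta}}{d_{\max}^2}\Big\}.
\]
\end{lemma}

The exact constant in the first term matters. It gives upper bounds on the loss and on the norm that only one vector of lengths can satisfy at the same time. This way of identifying a limit comes from the study of margin maximization (Soudry et al., 2018; Gunasekar et al., 2018).

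\begin{theorem}[Closed form of the trained model]\label{thm:closed}
Suppose that $G^*$ is unique and that one of the following holds:
\begin{itemize}
\item[(i)] $Z$ and $\sigma_t$ are as in Theorem~\ref{thm:global};
\item[(ii)] $\sigma_t\equiv0$, $Z\ge\rank G^*$, and $\cL(F_t)\le\cL^*+\Delta_{1/2}$ at some time $t$.
\end{itemize}
Let $c_t=(3\eta\delta t)^{1/3}$. Then almost surely, for any inputs $x,x'$,
\[
c_t^{-2}f_t(x)^\top f_t(x')\to H^*(x,x'),\qquad c_t\big(\cL(F_t)-\cL^*\big)\to\delta p^* .
\]
In case (i), the networks of finite width satisfy, for every $\epsilon>0$,
\[
\lim_{t\to\infty}\limsup_{M\to\infty}\ \mathbb P\Big(\big|c_t^{-2}f(x;\theta_t)^\top f(x';\theta_t)-H^*(x,x')\big|+\cL(F(\theta_t))-\cL^*\ge\epsilon\Big)=0.
\]
\end{theorem}

Thus the trained model can be computed by solving two convex problems and one linear system. It does not depend on the initialization, the step size, the noise or $\delta$. Any given accuracy is reached in a number of steps that does not depend on $M$, and by Lemma~\ref{lem:limit} the NTK is asymptotically constant during those steps.

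For SimCLR the solution of \eqref{eq:sdp} is a regular simplex, as in the work of Graf et al.\ (2021). This makes the limit more concrete.

\begin{corollary}[SimCLR is kernel regression on image indices]\label{cor:simclr}
For the SimCLR loss, $G^*$ is unique. Its entries are $1$ for views of the same image and $-1/(N-1)$ otherwise. Let $a(i)$ be the image of view $i$, and let $e_1,\dots,e_N$ be the standard basis of $\R^N$. Up to scale and a linear isometry, the limiting representation in Theorem~\ref{thm:closed} is
\[
x\mapsto\sum_i\big[K^{-1}\bk(x)\big]_i\;r_i\,\Big(e_{a(i)}-\frac1N\mathbf 1\Big),
\]
where $r$ minimizes $\frac12r^\top(K^{-1}\circ G^*)r+\sum_i1/r_i$ over $(0,\infty)^n$.
\end{corollary}

\section{On Low-Dimensional Embeddings and the Constancy of the NTK}\label{sec:decay}

In applications $Z$ is much smaller than $n$. To cover this regime we take $Z\ge2$ and $0<\mu\le1$. Only the first step is perturbed: $\sigma_0>0$, and $\sigma_t=0$ for $t\ge1$. After that step, \eqref{eq:kernel} is gradient descent, in the norm $|\cdot|_{K^{-1}}$, on
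\[
\Phi(F)=\cL(F)+\frac\mu2|F-F_0|_{K^{-1}}^2 .
\]
Plenk et al.\ (2026) use regularization in parameter space to keep the NTK constant under the cross-entropy loss. Our loss is not convex in the outputs, so we must also find out where training stops.

\begin{lemma}[Constancy of the NTK until convergence]\label{lem:alltime}
Almost surely, $F_t$ converges to a local minimizer $F_\infty$ of $\Phi$ with nonzero rows and positive definite Hessian. As $M\to\infty$, the probability that $\theta_t$ converges tends to one. Under the coupling of Lemma~\ref{lem:limit},
\[
\sup_{t\ge0}\big\|J_x(\theta_t)J_{x'}(\theta_t)^\top-k(x,x')I_Z\big\|\to0,\qquad\sup_{t\ge0}|f(x;\theta_t)-f_t(x)|\to0
\]
in probability.
\end{lemma}

Write $f_\infty=\lim_tf_t$. With suprema and infima over $[-1,1]^\cE$, define
\begin{gather*}
C_\ell=\sup\Big(\sum_e|\partial_e\ell|+2\sum_{e,e'}|\partial_e\partial_{e'}\ell|\Big),\qquad a_0=\min_i\max_{e\ni i}\,\inf|\partial_e\ell|,\\
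a_1=\max_i\,\sup\sum_{e\ni i}|\partial_e\ell|,\qquad a_2=\max_i\,\sup\sum_{e,e'\ni i}|\partial_e\partial_{e'}\ell|,\qquad Z_0=3+\lfloor8a_1a_2/a_0^2\rfloor .
\end{gather*}

\begin{theorem}[Trained models in any dimension]\label{thm:decay}
There is a constant $C$, depending on the problem and on $|F_0|$ but not on $\mu$, such that for each $\mu\in(0,1]$ the following hold almost surely.
\begin{itemize}
\item[(a)] $\cL(F_\infty)\le\cL^*+C_\ell/(Z-1)+C\mu^{1/3}$. If $Z>n$, the term $C_\ell/(Z-1)$ can be omitted.
\item[(b)] Let $Z\ge\min\{Z_0,n+1\}$ and $\mu\le1/C$, and let $U$ be the matrix of directions of $F_\infty$. Then all $\lambda_i(UU^\top)$ are positive, and for every input $x$,
\[
\big|(\mu/\delta)^{1/3}f_\infty(x)-\hat f_U(x)\big|\le C\mu^{1/3}\big(|\bk(x)|+|f_0(x)|\big).
\]
\end{itemize}
For linear losses, $Z_0=3$. For InfoNCE, $C_\ell\le2/\tau+4/\tau^2$. For SimCLR, $Z_0$ is bounded by a function of $\tau$ alone.
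\end{theorem}

The proof of (a) adapts the Gaussian test direction that Mei et al.\ (2017) used for linear semidefinite programs. For $\tau=1/2$ and $Z=128$, the term $C_\ell/(Z-1)$ is below $0.16$, whatever the sample size. If $Z>n$ and $G^*$ is unique, then $UU^\top\to G^*$ in probability as $\mu\to0$, by Lemma~\ref{lem:kkt}. Weak decay and long training therefore select the same model.

\section{On the Connection between Wide Contrastive Models and PCA}\label{sec:pca}

The limit does have a spectral description. Let $\Lambda=\diag(\lambda^*)$ and $UU^\top=G^*$. By Lemma~\ref{lem:kkt}, the largest eigenvalue of $-\Lambda^{-1/2}A(G^*)\Lambda^{-1/2}$ is one, and all columns of $\Lambda^{1/2}U$ lie in its eigenspace. But this matrix depends only on the loss and the compared pairs. The inputs and the kernel play no part in it. They enter only through the lengths $r^*$ and the extension to new points.

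To compare with PCA, take a linear loss $\ell(G)=\frac12\ip AG$. Then \eqref{eq:sdp} is the program of Goemans and Williamson (1995) for a signed graph. Given features $X\in\R^{n\times M}$ of the training views, the PCA embedding is $XW$, where the columns of $W$ are $Z$ leading orthonormal eigenvectors of $-\frac12X^\top AX$. When $X$ holds the normalized hidden features at initialization, this is the matrix studied by Anil et al.\ (2024).

\begin{proposition}[Separation from PCA]\label{prop:pca}
Let $\ell$ be linear, let $G^*$ be unique, and let $M\ge Z>n$. Let $n_-$ be the number of negative eigenvalues of $A$.
\begin{itemize}
\item[(a)] The limiting representation spans a space of dimension $\rank G^*<\sqrt{2n}$.
\item[(b)] For every $X$ of rank $n$, the PCA embedding has at least $n_-$ singular values in the interval $[s_{\min}(X),s_{\max}(X)]$ between the extreme singular values of $X$.
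\item[(c)] If $n$ is even and $\cE$ is a path with alternating positive and negative pairs, then $G^*$ is unique, $\rank G^*=1$ and $n_-=n/2$.
\end{itemize}
\end{proposition}

So whenever $n_->\rank G^*$, no positive definite kernel and no invertible linear map makes the two embeddings agree. This is consistent with the perturbation bounds of Anil et al.\ (2024), which concern a modified loss under an orthogonality constraint. It shows that their PCA description does not carry over to ordinary training with the cosine loss.

\section{Further discussion and open problems}

\paragraph{Scope of the results:}
The dataset is fixed, and the width tends to infinity first. We do not prove polynomial bounds on the width or on the number of steps. The limit does not depend on the value of $\delta$, but it is the positivity of $\delta$ that selects the lengths, and this selection is slow when $\delta$ is small. Our theorems do not cover $\delta=0$.

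\paragraph{Open problem (Removing the noise):}
Without noise, Theorem~\ref{thm:closed} applies only after the loss has fallen below a fixed threshold. We expect this to happen from almost every initialization when $Z>n$. A proof would have to exclude trajectories whose unstable directions keep changing while some embeddings stay much shorter than others.

\paragraph{Open problem (Selection among directions):}
For small $Z$, or when \eqref{eq:sdp} has several solutions, Theorem~\ref{thm:decay} determines the trained function from its directions on the training set and shows that these are nearly optimal. It does not say which nearly optimal directions are chosen.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
G.~G. Anil, P. Esser, D. Ghoshdastidar (2024). When can we approximate wide contrastive models with neural tangent kernels and principal component analysis? arXiv:2403.08673.

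S. Arora, H. Khandeparkar, M. Khodak, O. Plevrakis, N. Saunshi (2019). A theoretical analysis of contrastive unsupervised representation learning. ICML.

R. Balestriero, Y. LeCun (2022). Contrastive and non-contrastive self-supervised learning recover global and local spectral embedding methods. NeurIPS.

S. Burer, R. Monteiro (2003). A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization. Math. Program. 95.

T. Chen, S. Kornblith, M. Norouzi, G. Hinton (2020). A simple framework for contrastive learning of visual representations. ICML.

D. D'Acunto, K. Kurdyka (2006). Bounds for gradient trajectories and geodesic diameter of real algebraic sets. Bull. London Math. Soc. 38.

A. Draganov, S. Vadgama, E. Bekkers (2024). The hidden pitfalls of the cosine similarity loss. arXiv:2406.16468.

S. Du, J. Lee, H. Li, L. Wang, X. Zhai (2019). Gradient descent finds global minima of deep neural networks. ICML.

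M. Fleissner, G.~G. Anil, D. Ghoshdastidar (2025). Infinite width limits of self supervised neural networks. AISTATS.

R. Ge, F. Huang, C. Jin, Y. Yuan (2015). Escaping from saddle points: online stochastic gradient for tensor decomposition. COLT.

M. Goemans, D. Williamson (1995). Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. J. ACM 42.

F. Graf, C. Hofer, M. Niethammer, R. Kwitt (2021). Dissecting supervised contrastive learning. ICML.

S. Gunasekar, J. Lee, D. Soudry, N. Srebro (2018). Characterizing implicit bias in terms of optimization geometry. ICML.

J. HaoChen, C. Wei, A. Gaidon, T. Ma (2021). Provable guarantees for self-supervised deep learning with spectral contrastive loss. NeurIPS.

A. Jacot, F. Gabriel, C. Hongler (2018). Neural tangent kernel: convergence and generalization in neural networks. NeurIPS.

C. Josz (2023). Global convergence of the gradient method for functions definable in o-minimal structures. Math. Program. 202.

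M. Journ\'ee, F. Bach, P.-A. Absil, R. Sepulchre (2010). Low-rank optimization on the cone of positive semidefinite matrices. SIAM J. Optim. 20.

B. Kiani, R. Balestriero, Y. Chen, S. Lloyd, Y. LeCun (2022). Joint embedding self-supervised learning in the kernel regime. arXiv:2209.14884.

K. Kurdyka (1998). On gradients of functions definable in o-minimal structures. Ann. Inst. Fourier 48.

J.~D. Lee, M. Simchowitz, M. Jordan, B. Recht (2016). Gradient descent only converges to minimizers. COLT.

J. Lee, L. Xiao, S. Schoenholz, Y. Bahri, R. Novak, J. Sohl-Dickstein, J. Pennington (2019). Wide neural networks of any depth evolve as linear models under gradient descent. NeurIPS.

C. Liu, L. Zhu, M. Belkin (2020). On the linearity of large non-linear models: when and why the tangent kernel is constant. NeurIPS.

S. {\L}ojasiewicz (1963). Une propri\'et\'e topologique des sous-ensembles analytiques r\'eels. Les \'equations aux d\'eriv\'ees partielles, CNRS.

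S. Mei, T. Misiakiewicz, A. Montanari, R. Oliveira (2017). Solving SDPs for synchronization and MaxCut problems via the Grothendieck inequality. COLT.

G. Pataki (1998). On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues. Math. Oper. Res. 23.

J. Plenk, S. Calvo-Ordonez, A. Cartea, Y. Gal, M. van der Wilk, K. Ciosek (2026). The neural tangent kernel for classification. arXiv:2605.17606.

J. Simon, M. Knutins, L. Ziyin, D. Geisz, A. Fetterman, J. Albrecht (2023). On the stepwise nature of self-supervised learning. ICML.

D. Soudry, E. Hoffer, M. Nacson, S. Gunasekar, N. Srebro (2018). The implicit bias of gradient descent on separable data. JMLR 19.

L. van den Dries, C. Miller (1996). Geometric categories and o-minimal structures. Duke Math. J. 84.

A. van den Oord, Y. Li, O. Vinyals (2018). Representation learning with contrastive predictive coding. arXiv:1807.03748.

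Z. Wen (2020). Convergence of end-to-end training in deep unsupervised contrastive learning. arXiv:2002.06979.

G. Yang (2020). Tensor programs II: neural tangent kernel for any architecture. arXiv:2006.14548.\par}

\appendix
\section{Proofs}\label{app}

We abbreviate $\cL_t=\cL(F_t)$, $\nabla\cL_t=\nabla\cL(F_t)$, $S_t=S(F_t)$, $\nu_t=\sigma_t\xi_t$ and $\rho_t=|F_t|_{K^{-1}}$.

\subsection{Lemma~\ref{lem:limit} [Infinite-width limit]}

By (N1) and Skorokhod's theorem, we can couple the networks so that their initial outputs converge to $f_0$. Use the same $\xi_t$ for all widths. On any ball of fixed radius around $\theta_0$, (N1) and (N2) give, uniformly and in probability,
\[
J_x(\theta)J_{x'}(\theta)^\top=k(x,x')I_Z+o(1),\qquad f(x;\theta')-f(x;\theta)=J_x(\theta)(\theta'-\theta)+o(1).
\]
As long as the iterates stay in this ball, \eqref{eq:gd} therefore implies
\begin{equation}\label{eq:approx}
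f(x;\theta_{t+1})=f(x;\theta_t)-\eta\Big[\big(\nabla\cL(F(\theta_t))+\nu_t\big)^\top\bk(x)+\mu\big(f(x;\theta_t)-f(x;\theta_0)\big)\Big]+o(1).
\end{equation}
Since $\nabla\cL$ is bounded, induction on $t$ shows that $|\theta_t-\theta_0|$ is bounded in probability for each fixed $t$. The kernel process satisfies \eqref{eq:approx} with no error, and $\nabla\cL$ is Lipschitz. A second induction proves the lemma. \qed

\subsection{Lemma~\ref{lem:grad} [Structure of the gradient]}

The map $f_i\mapsto y_i$ has the symmetric derivative $(I-y_iu_i^\top)/d_i$. This derivative is continuous at the origin and has norm at most $1/d_i$. Away from the origin, its own derivative is $O(d_i^{-2})$. Since the first two derivatives of $\ell$ are bounded on the cube, the boundedness and Lipschitz claims follow. The chain rule gives $\nabla_i\cL=(g_i+b_iy_i)/d_i$. Together with $1-|y_i|=\delta/d_i$, this yields \eqref{eq:grad} and the equality in \eqref{eq:euler}. Each term of that sum is at most $\min\{d_i|\nabla\cL|,\,C/d_i\}\le C|\nabla\cL|^{1/2}$ in absolute value.

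Let $G=G(F)$ and $A=A(G)$. We have $\ip AG=-\sum_ib_i|y_i|$ and $\ip A{G^*}=\ip B{G^*}-\sum_ib_i$. By convexity,
\[
\cL(F)-\cL^*\le\tfrac12\ip A{G-G^*}=-\tfrac12\ip B{G^*}+\tfrac12\sum_i\delta b_i/d_i .
\]
Finally, $\delta|b_i|/d_i\le d_i|\nabla\cL|$ by \eqref{eq:grad}. \qed

\subsection{Lemma~\ref{lem:kkt} [Optimality conditions]}

The identity is strictly feasible in \eqref{eq:sdp}. By the KKT conditions there is a vector $\lambda$ such that $A(G^*)+\diag(\lambda)$ is positive semidefinite and annihilates $G^*$. The diagonal of the latter equation gives $\lambda=\lambda^*$. Every $i$ lies in a pair $\{i,j\}\in\cE$, and $\lambda_i^*\lambda_j^*\ge A(G^*)_{ij}^2>0$. Hence $\lambda_i^*>0$.

Let $G'$ be a limit point of $G(F)$ as $\cL(F)\to\cL^*$. Then $G'+\diag(1-G'_{ii})$ solves \eqref{eq:sdp}, so it equals $G^*$ by uniqueness. Therefore
\[
0\le\ip{B^*}{G'}=-\sum_i\lambda_i^*(1-G'_{ii}),
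\]
which forces $G'=G^*$. In particular $|y_i|\to1$. Thus $d_i\to\infty$ and $y_i-u_i\to0$, and the other claims follow. \qed

\subsection{Lemma~\ref{lem:length} [Bound on growth and path length]}

Almost surely, $|\nu_t|\le t^{-3/2}$ for large $t$. The Lipschitz bound and the choice of $\eta$ give
\begin{equation}\label{eq:descent}
\cL_{t+1}\le\cL_t-c|\nabla\cL_t|^2+C|\nu_t|^2.
\end{equation}
Since $\cL$ is bounded, $\cL_t$ converges and $\sum_t|\nabla\cL_t|^2<\infty$.

\paragraph{A curve of smallest gradients.}
The function $\cL$ is a restricted analytic function composed with a semialgebraic map. It is therefore definable in the o-minimal structure $\R_{\rm an}$, and so is $\nabla\cL$. We use two standard properties of such structures (van den Dries and Miller, 1996). First, every definable family of nonempty sets has a definable selection. Second, in a definable family of functions of one variable, each member is $C^1$ and monotone on the intervals left after removing finitely many points, and the number of points is bounded over the family.

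Let $\mathcal B_R=\{F:|F|_{K^{-1}}\le R\}$ and let $I_R$ be the interval $\cL(\mathcal B_R)$. For $v\in I_R$, let $m_R(v)$ be the minimum of $|\nabla\cL|$ on $\mathcal B_R\cap\{\cL=v\}$. Choose a minimizer $\gamma_R(v)$ definably in $(R,v)$. Its coordinates are $O(R)$ and have boundedly many monotone pieces, so $\int_{I_R}|\gamma_R'|\le CR$. Differentiating $\cL(\gamma_R(v))=v$ gives $1\le m_R(v)|\gamma_R'(v)|$ outside a finite set. Hence
\begin{equation}\label{eq:talweg}
\int_{I_R}\frac{dv}{m_R(v)}\le CR,
\end{equation}
with $C$ independent of $R$.

\paragraph{Path length.}
Put $R_T=\max\{1,\rho_0,\dots,\rho_T\}$. Take $T$ large and $R=R_{4T}$. Let $\Theta$ be a primitive of $1/(m_R+1/T)$ on $I_R$. It is increasing and $T$-Lipschitz, and by \eqref{eq:talweg} its oscillation is at most $CR$. Consider $T\le t<4T$.

Suppose that $|\nabla\cL_t|\ge1/T$. Then $|\nu_t|\le T^{-1/2}|\nabla\cL_t|$, so $\cL_t-\cL_{t+1}\ge c|\nabla\cL_t|^2$. The segment from $F_t$ to $F_{t+1}$ lies in $\mathcal B_R$ and meets every level in $[\cL_{t+1},\cL_t]$. On it, $|\nabla\cL|\le C|\nabla\cL_t|$. So $m_R+1/T\le C|\nabla\cL_t|$ at these levels, and $\Theta(\cL_t)-\Theta(\cL_{t+1})\ge c|\nabla\cL_t|$.

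At every other step, \eqref{eq:descent} gives $\Theta(\cL_{t+1})-\Theta(\cL_t)\le CT|\nu_t|^2\le CT^{-2}$. The gradient norms at these steps sum to at most $3$. Summing over both kinds of step, we obtain
\begin{equation}\label{eq:len}
\sum_{T\le t<4T}|\nabla\cL_t|\le CR_{4T}.
\end{equation}

\paragraph{Growth.}
By \eqref{eq:kernel},
\begin{equation}\label{eq:rho}
\rho_{t+1}^2-\rho_t^2=-2\eta\ip{F_t}{\nabla\cL_t+\nu_t}+\eta^2|\nabla\cL_t+\nu_t|_K^2 .
\end{equation}
Sum this from time $T$, and use \eqref{eq:euler}, \eqref{eq:len} and the Cauchy--Schwarz inequality. This gives
\[
R_{4T}^2\le R_T^2+C\sqrt{TR_{4T}}+CR_{4T}T^{-1/2}+C\le R_T^2+C\sqrt{TR_{4T}} .
\]
The last step uses $1\le R_{4T}\le CT$, which holds because the steps are bounded. The numbers $z_j=4^{-j/3}R_{4^j}$ thus satisfy $4^{2/3}z_{j+1}^2\le z_j^2+C\sqrt{z_{j+1}}$ for large $j$. If $z_{j+1}\ge z_j$, this bounds $z_{j+1}$ by a constant. So $(z_j)$ is bounded and $R_T\le CT^{1/3}$. Inserting this in \eqref{eq:len} completes the proof. \qed

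\subsection{Theorem~\ref{thm:global} [Global convergence]}

Since $\cL_t$ converges, it suffices to find times $s\to\infty$ with $\cL_s\to\cL^*$. Let $T$ be large. To each integer $s\in[T,2T)$ we attach the following quantities, chosen as measurable functions of $F_s$:
\[
\kappa=\max_{\{i,j\}\in\cE}\frac1{d_id_j},\qquad m=\min\big\{\lceil T^{1/15}/\kappa\rceil,\,T\big\},\qquad\text{a unit vector $v$ with }F_sv=0 .
\]
The vector $v$ exists because $Z>n$. Let $\tilde S_t=K^{1/2}S_tK^{1/2}$. Let $-\gamma$ be the smallest eigenvalue of $\tilde S_s$, and put $\omega=1+\eta\gamma\in[\frac12,\frac32]$. The matrix $\Pi=(I-\eta\tilde S_s)/\omega$ is positive definite with largest eigenvalue one. Let $q$ be a corresponding unit eigenvector.

The vectors $w_j=\omega^{-j}K^{-1/2}F_{s+j}v$ satisfy $w_0=0$ and, because $\nabla\cL=SF$,
\begin{equation}\label{eq:w}
w_{j+1}=\Pi w_j-\eta\omega^{-1}(\tilde S_{s+j}-\tilde S_s)w_j-\eta\omega^{-j-1}\sigma_{s+j}K^{1/2}\xi_{s+j}v .
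\end{equation}
Let $\bar w_j$ solve the same recursion without the middle term, with $\bar w_0=0$.

\paragraph{Step 1: choice of a starting time.}
Put $\varsigma^2=\sum_{j<m}\omega^{-2j-2}\sigma_{s+j}^2$. Conditionally on the history up to $F_s$, each $\bar w_j$ with $j\le m$ is a centred Gaussian vector with covariance at most $\eta^2\|K\|\varsigma^2I$. The variance of $q^\top\bar w_m$ is $\eta^2(q^\top Kq)\varsigma^2$. Hence the event
\begin{equation}\label{eq:lucky}
\max_{j\le m}|\bar w_j|\le\varsigma\log T,\qquad|\bar w_m|\ge\varsigma/\log T
\end{equation}
fails with probability at most $C/\log T$, with $C$ deterministic. By Markov's inequality, with probability tending to one, \eqref{eq:lucky} holds for at least two thirds of the $s\in[T,2T)$. Almost surely, this happens for infinitely many $T$. Fix such a sample path, on which Lemma~\ref{lem:length} also holds, and consider only these $T$.

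For $\alpha>0$, consider the $s\in[T,2T)$ for which some average of $|\nabla\cL_t|$ over an interval $[s,s+j)$, $j\le T$, exceeds $\alpha$. Covering them from left to right by disjoint such intervals shows that there are at most $\alpha^{-1}\sum_{T\le t<3T}|\nabla\cL_t|$ of them. By Lemma~\ref{lem:length}, at least two thirds of the $s$ therefore satisfy
\begin{equation}\label{eq:calm}
\sum_{s\le t<s+j}|\nabla\cL_t|\le CjT^{-2/3}\qquad(1\le j\le T).
\end{equation}
Fix an $s$ that satisfies both \eqref{eq:lucky} and \eqref{eq:calm}. Quantities without a time index refer to time $s$.

\paragraph{Step 2: the matrix $S$ is almost constant on the window.}
Every view lies in a pair, so $1/(d_{\min}d_{\max})\le\kappa\le\delta^{-2}$. Also $d_{\max}\le CT^{1/3}$. Consequently
\[
\lceil T^{1/15}/\kappa\rceil\le Cd_{\min}T^{2/5}\le CT^{11/15}<T,
\]
and $m$ equals the left side. By \eqref{eq:calm}, for $j\le m$,
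\[
|F_{s+j}-F_s|\le CmT^{-2/3}\le Cd_{\min}T^{-4/15}.
\]
So during the window each $d_i$ changes by a factor $1+O(T^{-4/15})$. The vectors $y_i$ and $g_i$ and the entries of $A$ change by $O(T^{-4/15})$. We now bound the sum over $j<m$ of each entry of $S_{s+j}-S_s$ in absolute value.
\begin{itemize}
\item An off-diagonal entry is zero outside $\cE$ and equals $A_{il}/(d_id_l)$ on $\cE$. Its sum is at most $Cm\kappa T^{-4/15}\le CT^{-1/5}$.
\item For a diagonal entry with $d_i\le T^{1/5}$, use $|(S_t)_{ii}|\le|\nabla\cL_t|/\delta$ from \eqref{eq:grad}. By \eqref{eq:calm} with $j=1$ and $j=m$, the sum is at most $CmT^{-2/3}\le Cd_{\min}T^{-4/15}\le CT^{-1/15}$.
\item For a diagonal entry with $d_i>T^{1/5}$, we have $r_i\ge d_i/2$. So $u_i$, and hence $b_i$, changes by $O(T^{-4/15})$. The sum is at most $CmT^{-4/15}/d_i^2\le CT^{2/15}/d_i\le CT^{-1/15}$.
\end{itemize}
Altogether,
\begin{equation}\label{eq:frozen}
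\sum_{j<m}\|\tilde S_{s+j}-\tilde S_s\|\le CT^{-1/15}.
\end{equation}

\paragraph{Step 3: a negative eigenvalue would amplify the noise.}
Subtract the recursion for $\bar w_j$ from \eqref{eq:w}. Since $\|\Pi\|=1$, \eqref{eq:frozen} gives
\[
\max_{j\le m}|w_j-\bar w_j|\le CT^{-1/15}\max_{j\le m}|w_j| .
\]
For large $T$, the left side is then at most $CT^{-1/15}\max_{j\le m}|\bar w_j|$. By \eqref{eq:lucky},
\[
|w_m|\ge\frac{\varsigma}{2\log T}\ge\frac{\sigma_s}{3\log T}.
\]
On the other hand, $\omega^m|w_m|\le C|F_{s+m}|\le CT^{1/3}$. The lower bound on $\sigma_s$ now gives $m\log\omega\le CT^{1/20}$. If $\gamma>0$, then $\log\omega\ge\eta\gamma/2$. As $m\ge T^{1/15}/\kappa$, we get $\gamma\le C\kappa T^{-1/60}$. Whatever the sign of $\gamma$, it follows that
\begin{equation}\label{eq:almostpsd}
S\succeq-C\kappa T^{-1/60}I .
\end{equation}

\paragraph{Step 4: the dual certificate.}
Let $\{i,j\}$ attain the maximum that defines $\kappa$. By Assumption~\ref{as:loss} and compactness, $|S_{ij}|\ge c\kappa$. By \eqref{eq:grad} and \eqref{eq:calm}, $|S_{ii}|+|S_{jj}|\le CT^{-2/3}$. Testing \eqref{eq:almostpsd} on $e_i-\operatorname{sign}(S_{ij})e_j$ gives
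\[
c\kappa\le CT^{-2/3}+C\kappa T^{-1/60}.
\]
Hence $\kappa\le CT^{-2/3}$, and $B=DSD\succeq-Cd_{\max}^2\kappa T^{-1/60}I\succeq-CT^{-1/60}I$. Also $d_{\max}|\nabla\cL_s|\le CT^{-1/3}$. By \eqref{eq:gap}, $\cL_s-\cL^*\le CT^{-1/60}$. This holds for infinitely many $T$, which proves the theorem. \qed

\subsection{Lemma~\ref{lem:sharp} [Sharp gradient inequality]}

All asymptotic notation refers to $\Delta\to0$. By Lemma~\ref{lem:kkt}, $b\to\lambda^*>0$. So $h\to0$, and $h$ is comparable to $1/d_{\min}$.

Let $E(U)=\ell(UU^\top)-\cL^*\ge0$. This is an analytic function on a compact product of spheres. By the gradient inequality of {\L}ojasiewicz (1963), applied on a finite cover of its zero set, there is $\vartheta\in[\frac12,1)$ such that its Riemannian gradient satisfies $|\operatorname{grad}E|\ge cE^\vartheta$ whenever $E$ is small.

Since $u_i=y_i+(\delta/d_i)u_i$, Taylor's formula gives $E=\Delta+\sum_i(\delta/d_i)u_i^\top g_i+O(h^2)$. That is,
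\begin{equation}\label{eq:split}
\Delta=E+h+O(h^2).
\end{equation}
In particular $h\le(1+o(1))\Delta$, and $E\le\Delta$ for small $\Delta$. We distinguish two cases.

\paragraph{Case 1: $E\ge\epsilon\Delta/8$.}
By \eqref{eq:grad}, the $i$th row of $\operatorname{grad}E$ is $P_ig_i+O(h)=d_iP_i\nabla_i\cL+O(h)$. Hence
\[
d_{\max}|\nabla\cL|\ge c(\epsilon\Delta/8)^\vartheta-C\Delta .
\]
Since $\vartheta<1$, this gives the second bound in the minimum for small $\Delta$.

\paragraph{Case 2: $E<\epsilon\Delta/8$.}
Now \eqref{eq:split} gives $h\ge(1-\epsilon/8-o(1))\Delta$. Multiplying $\nabla\Psi_{G^*}(r^*)=0$ by $r^*$ shows that
\begin{equation}\label{eq:pstar}
r^{*\top}(K^{-1}\circ G^*)r^*=p^*,\qquad\Psi_{G^*}(r^*)=\tfrac32p^* .
\end{equation}
Let $V=\diag(r^*)U$. Then $|V|_{K^{-1}}^2=r^{*\top}(K^{-1}\circ UU^\top)r^*\to p^*$. By \eqref{eq:grad} and two applications of the Cauchy--Schwarz inequality,
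\[
|\nabla\cL|_K\,|V|_{K^{-1}}\ge-\ip{\nabla\cL}V=\delta\sum_i\frac{b_ir_i^*}{d_i^2}\ge\frac{h^2}{\delta\sum_ib_i/r_i^*}=(1+o(1))\frac{h^2}{\delta p^*}.
\]
Squaring gives the first bound in the minimum, because $(1-\epsilon/8)^4>1-\epsilon$. \qed

\subsection{Theorem~\ref{thm:closed} [Closed form of the trained model]}

Write $\Delta(t)$ and $h(t)$ for the values at $F_t$. Lemma~\ref{lem:length} applies in both cases, so $d_{\max}\le Ct^{1/3}$. In case (i), $\Delta(t)\to0$ by Theorem~\ref{thm:global}. In case (ii), $\Delta(t)$ is nonincreasing. If its limit were positive, Lemma~\ref{lem:sharp} would give $|\nabla\cL_t|^2\ge ct^{-2/3}$, which is not summable. So $\Delta(t)\to0$ in both cases, and $d_{\min}\to\infty$.

\paragraph{Upper bound on the loss.}
The steps tend to zero, so by Lemma~\ref{lem:grad} the Lipschitz constant of $\nabla\cL$ along the $t$th step tends to zero. Therefore
\begin{equation}\label{eq:fine}
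\Delta(t+1)\le\Delta(t)-(1-o(1))\,\eta|\nabla\cL_t|_K^2+Ct^{-3/2}.
\end{equation}
Let $z_t=c_t\Delta(t)/(\delta p^*)$, and fix $\epsilon\in(0,1)$. Suppose that $t$ is large and $z_t\ge1+\epsilon$. Then $\Delta(t)\ge ct^{-1/3}$, and
\[
\frac{\eta\Delta(t)^4}{\delta^2(p^*)^3}=z_t^3\,\frac{\Delta(t)}{3t},\qquad\frac{\Delta(t)^{2\vartheta}}{d_{\max}^2}\ge c\,t^{2(1-\vartheta)/3}\,\frac{\Delta(t)}t .
\]
Lemma~\ref{lem:sharp}, with a small enough parameter, gives $\eta|\nabla\cL_t|_K^2\ge(1+2\epsilon)\Delta(t)/(3t)$. Since $t^{-3/2}=o(\Delta(t)/t)$, \eqref{eq:fine} yields
\[
\Delta(t+1)\le\Big(1-\frac{1+\epsilon}{3t}\Big)\Delta(t).
\]
As $c_{t+1}/c_t\le1+1/(3t)$, we obtain $z_{t+1}\le(1-\epsilon/(3t))z_t$. The harmonic series diverges, so $z_t<1+\epsilon$ infinitely often. At such times \eqref{eq:fine} gives $z_{t+1}\le1+\epsilon+o(1)$, and at all other large times $z_t$ decreases. Since $\epsilon$ was arbitrary,
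\begin{equation}\label{eq:upper}
h(t)\le(1+o(1))\Delta(t)\le(1+o(1))\,\delta p^*/c_t .
\end{equation}

\paragraph{Upper bound on the norm.}
For large $t$ all $b_i$ are positive, so \eqref{eq:euler} gives $-\ip{F_t}{\nabla\cL_t}\le h(t)$. The other terms in \eqref{eq:rho} are summable, by Lemma~\ref{lem:length} and $|F_t||\nu_t|\le Ct^{-7/6}$. Since $\sum_{1\le s\le t}2\eta\delta/c_s=(1+o(1))c_t^2$, we get
\begin{equation}\label{eq:normupper}
\rho_t^2\le(1+o(1))\,p^*c_t^2 .
\end{equation}

\paragraph{Identification of the limit.}
Let $r$ be the vector of row norms of $F_t$. We have $\rho_t^2=r^\top(K^{-1}\circ UU^\top)r$, and $UU^\top\to G^*$, $b\to\lambda^*$, $d_i/r_i\to1$. By \eqref{eq:upper} and \eqref{eq:normupper},
\[
\Psi_{G^*}(r/c_t)=(1+o(1))\Big(\frac{\rho_t^2}{2c_t^2}+\frac{c_th(t)}\delta\Big)\le\tfrac32p^*+o(1).
\]
By \eqref{eq:pstar}, $\frac32p^*$ is the minimum of the strongly convex function $\Psi_{G^*}$. Hence $r/c_t\to r^*$, and
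\[
c_t^{-2}F_tF_t^\top\to\diag(r^*)G^*\diag(r^*).
\]
By \eqref{eq:kernel}, $f_t(x)-F_t^\top K^{-1}\bk(x)$ does not depend on $t$. This proves the first limit. Moreover $c_th(t)\to\delta p^*$, so \eqref{eq:upper} proves the second. The statement for finite width follows from Lemma~\ref{lem:limit} and the portmanteau theorem. \qed

\subsection{Corollary~\ref{cor:simclr} [SimCLR is kernel regression on image indices]}

Let $G$ be feasible, and let $s_+$ and $s_-$ be its averages over positive and negative pairs. Apply Jensen's inequality inside each term \eqref{eq:nce} and then across anchors. This gives
\[
\ell(G)\ge\log\big(1+(n-2)e^{(s_--s_+)/\tau}\big),
\]
with equality exactly when all the differences $G_{ik}-G_{ij}$ in the loss coincide. From $\mathbf 1^\top G\mathbf 1\ge0$ we get $1+s_++(n-2)s_-\ge0$. Hence $s_--s_+\ge-1-1/(N-1)$, with equality only if $s_+=1$ and $s_-=-1/(N-1)$. The stated matrix is the only one that gives equality throughout. It is feasible, being the Gram matrix of the normalized vectors $e_{a(i)}-\mathbf 1/N$. By symmetry all $\lambda_i^*$ are equal. Replacing their common value by one in \eqref{eq:psi} only rescales the minimizer. \qed

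\subsection{Lemma~\ref{lem:alltime} [Constancy of the NTK until convergence]}

\paragraph{The kernel process.}
The critical points of $\Phi$ are the solutions of $\Gamma(F)=F_0$, where $\Gamma(F)=F+\mu^{-1}K\nabla\cL(F)$. The map $\Gamma$ is Lipschitz, and it is smooth outside the closed null set $\mathcal N$ of matrices with a zero row. So $\Gamma(\mathcal N)$ is null. By Assumption~\ref{as:data}, $F_0$ has a density. By Sard's theorem, almost surely all critical points of $\Phi$ lie outside $\mathcal N$ and are nondegenerate. They form a compact set because $\nabla\cL$ is bounded. Hence there are finitely many. Fix such an $F_0$.

Let $\mathcal T$ be the noiseless update in \eqref{eq:kernel}. The function $\Phi$ is coercive, so the descent inequality shows that each orbit of $\mathcal T$ is bounded and that its steps tend to zero. Its limit points are critical and form a connected set. So the orbit converges.

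Saddle points are excluded as in Lee et al.\ (2016). In the norm $|\cdot|_{K^{-1}}$, the map $\mathcal T$ differs from the identity by a $\frac12$-Lipschitz map. It is therefore bi-Lipschitz, and preimages of null sets are null. A critical point that is not a minimizer is a hyperbolic fixed point with an expanding direction, and its local stable manifold is null. So the set of points whose orbits converge to it is null. Given $F_0$, the matrix $F_1$ has a density, because $\sigma_0>0$. This proves the first claim.

\paragraph{The network.}
Let $R=2\|K\|^{1/2}(\sup|\nabla\cL|+|\nu_0|)/\mu$, which does not depend on $M$. With probability tending to one, $\|J\|\le2\|K\|^{1/2}$ on the ball $|\theta-\theta_0|\le R$. For $\theta_t$ in this ball, \eqref{eq:gd} then gives
\[
|\theta_{t+1}-\theta_0|\le(1-\eta\mu)|\theta_t-\theta_0|+\eta\mu R .
\]
So the weights never leave the ball. This proves the claim about the NTK. It also shows that the error in \eqref{eq:approx} is uniform in $t$.

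Thus $F(\theta_{t+1})=\mathcal T(F(\theta_t))+o(1)$ uniformly in $t\ge1$. Choose a closed ball $\mathcal B$ around $F_\infty$, in the norm $|\cdot|_{K^{-1}}$, that avoids $\mathcal N$ and on which $\nabla^2\Phi\succ0$. On $\mathcal B$, the map $\mathcal T$ is a strict contraction. The kernel process enters the concentric ball of half the radius at some time $t_0\geq1$ and stays there. Using Lemma~\ref{lem:limit} up to $t_0$ and the contraction afterwards, we get $\sup_t|F(\theta_t)-F_t|\to0$. For a test input $x$, the difference
\[
e_t=f(x;\theta_t)-f(x;\theta_0)-(F(\theta_t)-F(\theta_0))^\top K^{-1}\bk(x)
\]
satisfies $e_0=0$ and $e_{t+1}=(1-\eta\mu)e_t+o(1)$, by \eqref{eq:approx}. So $\sup_t|e_t|\to0$, which gives the uniform convergence of the outputs.

It remains to show that the weights converge. By (N2), for $t\ge t_0$ and large $M$, the segment from $\theta_t$ to $\theta_{t+1}$ is mapped into $\mathcal B$. On this segment the Hessian of $\cL(F(\theta))+\frac\mu2|\theta-\theta_0|^2$ is $J^\top\nabla^2\cL\,J+\mu I+o(1)$. The nonzero eigenvalues of $J^\top\nabla^2\cL\,J$ are those of $JJ^\top\nabla^2\cL$, and $JJ^\top=K\otimes I_Z+o(1)$. Hence the spectrum of this Hessian lies in $[c,1/\eta]$ for some $c>0$. It follows that $|\theta_{t+2}-\theta_{t+1}|\le(1-\eta c)|\theta_{t+1}-\theta_t|$ for all $t\ge t_0$, so $\theta_t$ converges. \qed

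\subsection{Theorem~\ref{thm:decay} [Trained models in any dimension]}

Write $F=F_\infty$, $\rho=|F|_{K^{-1}}$ and $\epsilon=\mu^{1/3}$. We use only that $F$ is a local minimizer of $\Phi$ with nonzero rows. Constants do not depend on $\mu$.

\paragraph{First-order condition.}
We have
\begin{equation}\label{eq:foc}
\nabla\cL(F)=-\mu K^{-1}(F-F_0).
\end{equation}
If $\rho\ge2\rho_0$, then \eqref{eq:euler} gives $\mu\rho^2/2\le-\ip F{\nabla\cL}\le C(\mu\rho)^{1/2}$, so $\mu\rho^3\le C$. In all cases, therefore,
\begin{equation}\label{eq:sizes}
d_{\max}\le C/\epsilon,\qquad|\nabla\cL|\le C\epsilon^2 .
\end{equation}

\paragraph{Second-order condition.}
Let $V$ have rows $v_i\perp u_i$. Along the line $F+sDV$, the normalized rows are $y_i+sv_i-\frac{s^2}2|v_i|^2u_i+O(s^3)$. Put $\dot G_{ij}=v_i^\top y_j+v_j^\top y_i$. The second derivative of $\cL$ along this line is the left side below, and that of $\Phi$ is nonnegative. Hence
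\begin{equation}\label{eq:soc}
\ip B{VV^\top}+\nabla^2\ell[\dot G,\dot G]\ge-\mu|DV|_{K^{-1}}^2\ge-C\epsilon|V|^2 .
\end{equation}

\paragraph{Part (a).}
Let $u_1^*,\dots,u_n^*\in\R^n$ have Gram matrix $G^*$. Let $\Xi\in\R^{Z\times n}$ have independent centred Gaussian entries of variance $1/(Z-1)$, and take $v_i=P_i\Xi u_i^*$. Then
\[
\E\,v_i^\top v_j=G^*_{ij}\,\frac{Z-2+(u_i^\top u_j)^2}{Z-1},\qquad\E\,\dot G_{ij}^2\le\frac4{Z-1}.
\]
The first expectation equals one for $i=j$, and it is within $1/(Z-1)$ of $G^*_{ij}$ otherwise. Taking expectations in \eqref{eq:soc} gives
\[
\ip B{G^*}+\frac{2C_\ell}{Z-1}\ge-C\epsilon .
\]
Now \eqref{eq:gap} and \eqref{eq:sizes} prove the bound. If $Z>n$, choose a unit vector $v$ orthogonal to all $u_i$, and take $V=av^\top$ with $a\in\R^n$ arbitrary. Then $\dot G=0$, and \eqref{eq:soc} gives $B\succeq-C\epsilon I$. This proves the improved bound.

\paragraph{The numbers $b_i$ are bounded below.}
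Fix $i$, and choose $\{i,j\}\in\cE$ with $|A_{ij}|\ge a_0$. Suppose first that $Z\ge Z_0$. Let $v$ be a uniform unit vector in a subspace of dimension $Z-2$ orthogonal to $u_i$ and $u_j$. Take $v_i=\alpha v$ and $v_j=\alpha'v$, and let all other rows vanish. Then $\dot G=\alpha\dot G^{(i)}+\alpha'\dot G^{(j)}$, where $\dot G^{(i)}$ is supported on the pairs $\{i,l\}$ and has entries $v^\top y_l$, and likewise for $j$. We have $\E(v^\top y_l)^2\le1/(Z-2)$. Since $\nabla^2\ell\succeq0$,
\[
\E\,\nabla^2\ell[\dot G,\dot G]\le(\alpha^2+\alpha'^2)\,\frac{2a_2}{Z-2}.
\]
With $\zeta=2a_2/(Z-2)+C\epsilon$, \eqref{eq:soc} therefore gives
\[
\begin{pmatrix}b_i+\zeta&A_{ij}\\A_{ij}&b_j+\zeta\end{pmatrix}\succeq0 .
\]
If instead $Z>n$, this holds with $\zeta=C\epsilon$, because $B\succeq-C\epsilon I$. In both cases $\zeta\le a_0^2/(4a_1)\le a_1/4$ for small $\mu$. As $b_j\le a_1$,
\[
b_i\ge\frac{a_0^2}{a_1+\zeta}-\zeta\ge\frac{a_0^2}{2a_1}.
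\]

\paragraph{Part (b).}
By \eqref{eq:grad} and \eqref{eq:sizes}, $\delta b_i/d_i^2\le C\epsilon^2$. So all $d_i$ lie between $c/\epsilon$ and $C/\epsilon$. Let $G=UU^\top$. Then $\lambda_i(G)=b_i+O(\epsilon)$, which is positive for small $\mu$. Taking the inner product of the $i$th row of \eqref{eq:foc} with $u_i$ gives
\[
\mu\big[(K^{-1}\circ G)r\big]_i=\delta b_i/d_i^2+O(\mu).
\]
For $\tilde r=(\mu/\delta)^{1/3}r$, this reads $[(K^{-1}\circ G)\tilde r]_i=\lambda_i(G)/\tilde r_i^{\,2}+O(\epsilon)$. In other words, $|\nabla\Psi_G(\tilde r)|\le C\epsilon$. Strong convexity gives $|\tilde r-\bar r(G)|\le C\epsilon$. Substituting $(\mu/\delta)^{1/3}F=\diag(\tilde r)U$ in the second line of \eqref{eq:kernel} proves (b).

\paragraph{The constants.}
For a linear loss, $a_2=0$. Each term \eqref{eq:nce} is a log-sum-exp minus one of its arguments. If $\pi$ is its softmax vector, its gradient is $(\pi-e_j)/\tau$ and its Hessian is $(\diag(\pi)-\pi\pi^\top)/\tau^2$. The absolute values of their entries sum to at most $2/\tau$ and $2/\tau^2$. This bounds $C_\ell$.

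For SimCLR, all softmax weights lie between $e^{-2/\tau}/(n-1)$ and $e^{2/\tau}/(n-1)$. The positive pair of a view gives $a_0\ge e^{-2/\tau}/(n\tau)$. Each anchor other than $i$ involves exactly one pair that contains $i$. Hence $a_1\le(3+e^{2/\tau})/(n\tau)$ and $a_2\le(2+e^{2/\tau})/(n\tau^2)$. The resulting bound on $a_1a_2/a_0^2$ does not involve $n$. \qed

\subsection{Proposition~\ref{prop:pca} [Separation from PCA]}

(a) By \eqref{eq:fhat}, the values of $\hat f_U$ lie in the span of the $u_i$, and $\hat f_U(x_i)=r_i^*u_i$. So they span a space of dimension $q=\rank G^*$. A unique minimizer of a linear function is an extreme point of the feasible set. An extreme point of a set of positive semidefinite matrices cut out by $n$ linear equations has $q(q+1)/2\le n$ (Pataki, 1998).

(b) Since $X$ has rank $n$, Sylvester's law of inertia shows that $-X^\top AX$ has exactly $n_-$ positive eigenvalues. As $n_-<Z$, their eigenvectors are among the columns of $W$. They lie in the row space of $X$, on which $|Xw|\ge s_{\min}(X)|w|$. Also $\|XW\|\le s_{\max}(X)$. The claim follows from the min-max principle.

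(c) A path has no cycles, so there is $s\in\{\pm1\}^n$ with $s_is_j=1$ on positive pairs and $s_is_j=-1$ on negative pairs. The matrix $ss^\top$ minimizes every term of the loss. Any minimizer must do the same, which forces $u_j=s_is_ju_i$ along the path. So $G^*=ss^\top$. The matrix $A$ is tridiagonal with zero diagonal, so its spectrum is symmetric about zero. Its determinant is $\pm\prod_{l\le n/2}A_{2l-1,2l}^2\ne0$. Hence $n_-=n/2$. \qed

\end{document}
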